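# A mathematical theory of relational generalization under arbitrary exceptions and convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an ordered relation often means applying transitivity while remembering the comparisons that violate it. Cheng and Lippl recently solved a model of this problem: kernel ridge regression on an ordered list with one exception. We extend their theorem to arbitrary sets of comparisons, to all convex margin losses, and to the maximum-margin classifier. The extension reveals a dichotomy. A loss can be tuned to both memorize and generalize on every task if and only if it does not attain its infimum. Regularized cross-entropy therefore always can, whereas ridge regression and the maximum-margin classifier fail on one 21-item task for every exchangeable representation. We also prove that cross-entropy never errs within an ordered section, whatever the exceptions, and that ridge regression can. Finally, for long lists with fixed loops we prove a sharp phase transition at conjunctivity of order $n^{-2}$ and identify its constant.

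## 1 Introduction

A learner who is told that $A$ beats $B$ and that $B$ beats $C$ will usually expect $A$ to beat $C$. This expectation remains useful in games and competitions, although these contain cycles. A good learner should store the cycles and keep using transitivity elsewhere.

Cheng and Lippl [1] turned this problem into a solvable task by adding one reversed comparison to an ordered list. Their main theorem expresses the predictions of kernel ridge regression through a ranking of the items and a memorization term. They prove that the ranking is correct on each side of the exception. By evaluating their formula, they find that comparisons across the exception can fail, especially in longer lists.

Real relations have many exceptions, and these may overlap. Classifiers, including the language models in [1], are also usually trained with cross-entropy. We show that both differences matter, through three contributions:

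1. We characterize the predictions for every set of comparisons and every convex margin loss. For ridge regression we give a closed form for any number of exceptions (Theorem 1).
2. We prove within-section generalization for arbitrary exceptions under a class of losses that includes cross-entropy (Theorem 2). We then determine exactly which losses can solve every task (Theorem 3).
3. We locate the boundary of cross-section generalization in long lists (Theorem 4 to Theorem 6). This is new even for ridge regression with one exception.

## 2 Related Work

The closest work is [1], which builds on the solution of transitive inference without exceptions by Lippl et al. [2]. We take from these papers the model, the conjunctivity factor, and the split into ranks and a conjunctive response. Farné et al. [3] study rules and memorized facts under the square and hinge losses, for high-dimensional Gaussian inputs.

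Our reduction to a ranking problem uses familiar ideas. Shamir [4] showed that memorizing features turn margin maximization into squared-hinge minimization, and Zhou et al. [5] developed the role of Moreau envelopes in interpolation. Muthukumar et al. [6] studied when interpolation and margin maximization coincide. For the square loss, our ranking is a regularized least-squares ranking [7, 8, 9]. For other losses it resembles the generalized Bradley–Terry estimators of Fageot et al. [10], whose monotonicity theorem is related to our comparison arguments.

Bradley–Terry scores diverge when the comparison graph is not strongly connected [11, 12], and logistic regression behaves similarly on partly separable data [13]. This is the mechanism behind the positive half of Theorem 3. What we add is that it can coexist with memorization of all cycles, and that no loss with a minimizer can replace it. Zhang [14] studies interpolation and separability thresholds on comparison graphs for pure score models, which cannot memorize a cycle.

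## 3 Setup

### 3.1 Task Setup

A **task** on items $1,\dots,n$ is a set $E$ of ordered pairs of distinct items, called **premises**, that never contains both $(j,k)$ and $(k,j)$. The premise $(j,k)$ says that $j$ beats $k$. It contributes the training points $(x_{j,k},1)$ and $(x_{k,j},-1)$.

A pair $(j,k)$ is **implied** if a directed path of premises leads from $j$ to $k$ and none leads back. A predictor $f$ **solves** the task if it has positive margin $yf(x)$ on all training points and $f(x_{j,k})>0>f(x_{k,j})$ on all implied pairs.

In **transitive inference (TI) with exceptions**, $E$ consists of the **links** $(i,i+1)$, indexed by $i=1,\dots,n-1$, and any set of **exceptions** $(p,q)$ with $p\ge q+2$. We use the following terms.

- The exception $(p,q)$ **spans** the links $q\le i<p$. A link that no exception spans is a **bridge**.
- Deleting the bridges cuts the list into intervals. Those with more than one item are **loops**. Each loop is strongly connected.
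- A **section** is a maximal run of items outside the loops.
- **Within-section pairs** are non-adjacent items $j<k$ of one section. **Cross-section pairs** are items $j<k$ of different sections. Both kinds are implied and absent from the training set.

With one exception, this is the task of [1].

### 3.2 Model Setup

As in [1, 2], $f_w(x)=\langle w,\phi(x)\rangle$ and the kernel is exchangeable. That is, $K(x_{j,k},x_{j',k'})$ equals $\kappa_s$, $\kappa_o$ or $\kappa_d$ according to whether both, one or neither of $j=j'$ and $k=k'$ hold. The weights minimize

$$\sum_{(x,y)}\ell\big(yf_w(x)\big)+\frac1{2c}\|w\|^2.\tag{1}$$

A **loss** is a convex function $\ell:\mathbb R\to\mathbb R$ with $\inf\ell=0$ and $\ell(z)<\ell(0)$ for some $z>0$. Ridge regression is $\ell(z)=\frac12(1-z)^2$, and cross-entropy is $\ell(z)=\log(1+e^{-z})$.

The conjunctivity factor and the effective regularization parameter are

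$$\alpha=1-2\frac{\kappa_o-\kappa_d}{\kappa_s-\kappa_d}\in[0,1],\qquad \tilde c=c(\kappa_s-\kappa_d)\in(0,\infty).$$

(This is the $\tilde c$ used in the proof in [1]. The main text there prints a quotient.) When $\alpha=0$, we assume that $\ell$ is differentiable. We work with the coordinates

$$\tau=\alpha\tilde c,\qquad \varepsilon=\frac{2}{(1-\alpha)\tilde c}.$$

Every $\tau\ge0$ and $\varepsilon>0$ occurs, by taking $\tilde c=\tau+2/\varepsilon$ and $\alpha=\tau/\tilde c$. Define the Moreau envelope $\Phi$ and the **response** $\psi$ by

$$\Phi(d)=\min_z\Big[\ell(z)+\frac{(z-d)^2}{2\tau}\Big],\qquad \psi=-\Phi',\qquad\psi_0=\psi(0),$$

with $\Phi=\ell$ when $\tau=0$.

For $0<\alpha<1$, the **maximum-margin model** minimizes $\|w\|$ subject to $yf_w(x)\ge1$ on the training set. For this model we set $\tau=1$, $\varepsilon=2\alpha/(1-\alpha)$ and $\Phi(d)=\frac12(1-d)_+^2$, so that $\psi(d)=(1-d)_+$.

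A response is **one-sided** if it is nonnegative and strictly decreasing wherever it is positive. Cross-entropy, the exponential loss, the squared hinge loss and the maximum-margin model have one-sided responses (Appendix A.1). Ridge regression does not.

## 4 Theoretical Results

### 4.1 Main Theorem

For a vector of ranks $r\in\mathbb R^n$ and a premise $e=(j,k)$, write $d_e=r_j-r_k$.

**Theorem 1.** *Consider any task, with any loss or with the maximum-margin model. For $\alpha<1$, let $r$ be the unique minimizer of*

$$\sum_{e\in E}\Phi(d_e)+\frac\varepsilon2\|r\|^2,\tag{2}$$

*and for $\alpha=1$ let $r=0$. Then $f(x_{k,j})=-f(x_{j,k})$, and*

$$f(x_{j,k})=\begin{cases}r_j-r_k&\text{if the pair is not in the training set,}\\ r_j-r_k+\tau\,\psi(r_j-r_k)&\text{if }(j,k)\in E.\end{cases}$$

*For ridge regression on TI with exceptions and $\alpha<1$, put*

$$\mu=\frac{2(\alpha+\tilde c^{-1})}{1-\alpha},\qquad\lambda=\operatorname{arccosh}(1+\mu/2),$$

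$$G_{ij}=\frac{\cosh\big((\min(i,j)-\frac12)\lambda\big)\cosh\big((n-\max(i,j)+\frac12)\lambda\big)}{\sinh\lambda\,\sinh n\lambda}.$$

*Let $B$ have one column $\mathbf e_p-\mathbf e_q$ for each exception $(p,q)$, and let $r^{\rm TI}=G(\mathbf e_1-\mathbf e_n)$. Then*

$$r=r^{\rm TI}+GB\,(I+B^\top GB)^{-1}(\mathbf 1-B^\top r^{\rm TI}).\tag{3}$$

For ridge regression $\psi(d)=(1-d)/(1+\tau)$. The training prediction is then a weighted average of the label and the rank difference, with weight $\alpha/(\alpha+\tilde c^{-1})$ on the label. When $B$ has one column, we recover the main theorem of [1].

**Proof sketch.** Call $J_e=\psi(d_e)$ the **current** on premise $e$. The minimizer of (2) is characterized by the balance equations

$$\varepsilon r_j=\sum_{k:(j,k)\in E}J_{(j,k)}-\sum_{k:(k,j)\in E}J_{(k,j)}.\tag{4}$$

These equations show that the currents are dual coefficients for (1). Details are in Appendix A.

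### 4.2 Within-Section Generalization Depends on the Loss

For one exception, ridge regression always generalizes within sections when $\alpha<1$ [1]. With arbitrary exceptions, this guarantee holds for one-sided responses and fails for ridge regression.

**Theorem 2.** *Consider TI with exceptions and $\alpha<1$.*

*(a) If $\psi$ is one-sided, then $r_i>r_{i+1}$ on every bridge. Hence all within-section pairs are correct, for every set of exceptions.*

*(b) If no link is spanned twice, the ridge ranks equal the ranks for $\psi(d)=(1-d)_+$ and $\varepsilon=\mu$. In particular, (a) holds for them.*

*(c) There are a task with four exceptions and parameters $(\alpha,\tilde c)$ for which ridge regression has a negative within-section margin.*

By (b), for $0<\alpha<1$ the limit $\tilde c\to\infty$ of the formula in [1] is exactly the maximum-margin classifier. The proofs are in Appendix B.

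### 4.3 The Losses That Can Solve Every Task

**Theorem 3.**

*(a) If $\ell$ has no minimizer, then for each $n$ there is a nonempty open set of $(\alpha,\tilde c)$ on which the model solves every task with $n$ items.*

*(b) If $\ell$ has a minimizer, there is an instance of TI with exceptions in which one fixed cross-section pair has margin at most zero for all $(\alpha,\tilde c)$.*

*(c) There is an instance with $21$ items in which the cross-section pair $(2,20)$ has strictly negative margin under ridge regression for all $\alpha<1$ and all $\tilde c$, and under the maximum-margin model for all $0<\alpha<1$.*

Cross-entropy and the exponential loss fall under (a). The square, hinge and squared hinge losses fall under (b). The proofs are in Appendix C.

**The role of regularization.** Cheng and Lippl find that regularization harms cross-section generalization for ridge regression with one exception. For cross-entropy it can be indispensable. On separable data, the cross-entropy minimizers of (1) converge in direction to the maximum-margin solution as $c\to\infty$ [15]. So does unregularized gradient descent with a small step size [16]. By (c), both eventually err on the 21-item task for each $0<\alpha<1$. By (a), a suitable $\alpha$ and a finite $c$ solve it.

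### 4.4 A Sharp Phase Boundary for Long Lists

Fix loops $C_1,\dots,C_b$ with $b\ge1$, each with an arbitrary pattern of exceptions, and positions $0<\xi_1<\dots<\xi_b<1$. In the **long-list setting**, $n\to\infty$, a copy of $C_s$ starts at item $\xi_sn+o(n)$, and there are no other exceptions.

Fix a one-sided response $\psi$, and let $g$ be its inverse on $(0,\psi_0]$. Two objects determine the boundary. Appendix D shows that both are well defined.

**The current profile.** Let $u_0=0$. For $\theta>0$, let $u_\theta$ be the solution of

$$-u''=\theta g(u),\quad 0<u\le\psi_0\ \text{ on }(0,1),\qquad u(0)=u(1)=0.\tag{5}$$

**The critical current of a loop.** Assign numbers $d_i$ to the links of a loop $C$. For an exception $e$ of $C$, let $d_e$ be minus the sum of the $d_i$ that it spans. For $J\in(0,\psi_0]$, exactly one assignment satisfies

$$\psi(d_i)-\sum_{e\text{ spans }i}\psi(d_e)=J\quad\text{for all links }i\text{ of }C.\tag{6}$$

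Put $M_C(J)=2g(J)+\sum_id_i$ and $J_C=\inf\{J:M_C(J)\le0\}$.

**Theorem 4.** *Let $\theta_s=\sup\{\theta\ge0:u_\theta(\xi_s)\le J_{C_s}\}$ and $\theta^*=\min_s\theta_s$. Then $\theta^*<\infty$. For any sequence $\varepsilon=\varepsilon_n>0$ and all large $n$:*

- *if $\limsup\varepsilon n^2<\theta^*$, all cross-section margins are positive;*
- *if $\liminf\varepsilon n^2>\theta^*$, some cross-section margin is negative.*

**Corollary 5.** *Suppose that each $C_s$ has a single exception, spanning $L_s$ links. Then Theorem 4 holds for ridge regression with $\mu$ in place of $\varepsilon$, and $\theta_s$ is the unique positive solution of*

$$\cosh\big(\sqrt\theta/2\big)=(3+2/L_s)\cosh\big(\sqrt\theta\,(\xi_s-\tfrac12)\big).$$

*For one central exception $(p,q)$, the phase boundary is therefore*

$$\frac{\alpha+\tilde c^{-1}}{1-\alpha}\sim\frac{2}{n^2}\operatorname{arccosh}^2\Big(3+\frac{2}{p-q}\Big).$$

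This accounts, in long lists, for an asymmetry observed in [1]. Doubling the list divides the threshold by four. Lengthening the loop only moves the coefficient of $n^{-2}$ from about $8.52$ toward $6.21$.

For cross-entropy, $n^{-2}$ is the correct scale even when the regularization is tuned freely.

**Theorem 6.** *Let $\ell$ be cross-entropy.*

*(a) For every $m\ge3$ there is $a_m>0$ with the following property. If $0<\alpha\le a_m/n^2$ and $\tilde c=3m^2/\alpha$, the model solves every instance of TI with exceptions whose loops have at most $m$ premises each. The number of loops is unrestricted.*

*(b) In the long-list setting, if $\alpha n^2\to\infty$, then cross-section generalization fails for all large $n$, whatever the sequence $\tilde c$.*

### 4.5 A Mechanistic Explanation for the Dichotomy

Equation (4) describes an electrical circuit in which ranks are voltages and each item leaks to ground with conductance $\varepsilon$. Current can circulate inside a loop, but it crosses a bridge only by returning through the leaks. As $\varepsilon\to0$ at fixed $\tau$, the bridge currents vanish.

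If the loss has a minimizer, a bridge with positive current has a bounded rank drop. Overlapping exceptions can raise the rank across a loop by more than its two neighboring bridges lower it. Under cross-entropy, a vanishing current requires an unbounded drop, so the bridges eventually dominate. Letting $c\to\infty$ at fixed $\alpha$ loses this advantage, because $\tau$ diverges as well and the rank differences inside loops can grow as fast as those on bridges.

## 5 Discussion

With one exception, interpolation and margin maximization give the same predictor. With overlapping exceptions, the training objective decides whether any exchangeable representation can succeed. The 21-item task offers a concrete test of this prediction in finetuned networks, which we have not carried out.

Our results concern exchangeable kernels and do not address feature learning. Theorem 4 is asymptotic and keeps the loops fixed. We have not optimized the parameter region in Theorem 3(a) or the constant $a_m$.

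## Appendix A: Proof of the Main Theorem

### A.1 Prerequisites

We use the standard properties of the Moreau envelope [17]. The function $\Phi$ is convex and continuously differentiable. It has the same infimum and minimizers as $\ell$, and

$$-\psi(d)\in\partial\ell\big(d+\tau\psi(d)\big).\tag{7}$$

Thus $\psi$ is continuous and nonincreasing, and $\psi_0>0$.

Suppose $\ell$ is differentiable, nonincreasing, and strictly convex where it is positive. Then (7) gives $\psi\ge0$. If $\psi(d)=\psi(d')=J>0$, then $\ell'(d+\tau J)=\ell'(d'+\tau J)<0$, so $d=d'$. Hence $\psi$ is one-sided.

Every one-sided response tends to $0$ at $+\infty$, because $\Phi$ is bounded below. Its inverse $g$ is therefore continuous and strictly decreasing on $(0,\psi_0]$, with $g(\psi_0)=0$.

### A.2 The dual solution

The kernel can be written as

$$K(x_{j,k},x_{j',k'})=\kappa_d+(\kappa_s-\kappa_d)\Big[\tfrac{1-\alpha}2\big(1_{j=j'}+1_{k=k'}\big)+\alpha1_{j=j'}1_{k=k'}\Big].$$

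Let $\alpha<1$. The function (2) is strongly convex, and its stationarity condition is (4). Define

$$w=c\sum_{(j,k)\in E}J_{(j,k)}\big(\phi(x_{j,k})-\phi(x_{k,j})\big).$$

In $f_w$ the terms with $\kappa_d$ cancel. Using (4) and $\tilde c(1-\alpha)/2=1/\varepsilon$, we get

$$f_w(x_{j,k})=r_j-r_k+\tau\big(J_{(j,k)}-J_{(k,j)}\big),$$

where $J=0$ outside $E$. Both training points of premise $e$ thus have margin $z_e=d_e+\tau J_e$. By (7), $-J_e\in\partial\ell(z_e)$. So $0$ is a subgradient of (1) at $w$, and $w$ is its unique minimizer.

For $\alpha=1$, the same calculation applies with $r=0$ and $J_e=\psi_0$. For the maximum-margin model, define $w$ as above with $\tilde c=1/\alpha$. Then $z_e=\max(1,d_e)\ge1$, $J_e\ge0$ and $J_e(z_e-1)=0$. These are the Karush–Kuhn–Tucker conditions.

### A.3 The closed form

For ridge regression, $(1+\tau)\varepsilon=\mu$. Multiplying (4) by $1+\tau$ gives the balance equations with response $1-d$ and parameter $\mu$. These read

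$$(\mathcal L+\mu I)r=\mathbf e_1-\mathbf e_n+Bv,\qquad v=\mathbf 1-B^\top r,$$

where $\mathcal L$ is the Laplacian of the path.

The sequences $\beta_i=\cosh((i-\frac12)\lambda)$ and $\chi_i=\cosh((n-i+\frac12)\lambda)$ solve the recurrence $y_{i-1}+y_{i+1}=(2+\mu)y_i$, with $\beta_0=\beta_1$ and $\chi_{n+1}=\chi_n$. Hence $(\mathcal L+\mu I)G$ is diagonal, with entries

$$\frac{\beta_{j+1}\chi_j-\beta_j\chi_{j+1}}{\sinh\lambda\sinh n\lambda}.$$

By the recurrence, the numerator does not depend on $j$. At $j=0$ it equals the denominator. So $G=(\mathcal L+\mu I)^{-1}$ and $r=r^{\rm TI}+GBv$. Substituting into the definition of $v$ gives $(I+B^\top GB)v=\mathbf 1-B^\top r^{\rm TI}$, which proves (3). ∎

## Appendix B: Properties of the Ranking System

In TI with exceptions, write $d_i$ and $J_i$ for the rank difference and the current on link $i$. Summing (4) over $j\le i$ gives the **cut current**

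$$F_i:=\varepsilon\sum_{j\le i}r_j=J_i-\sum_{e\text{ spans }i}J_e.\tag{8}$$

It satisfies

$$F_0=F_n=0,\qquad 2F_i-F_{i-1}-F_{i+1}=\varepsilon d_i.\tag{9}$$

If $\psi$ is one-sided, then $F_i\le\psi(d_i)$, with equality on bridges.

### B.1 Two bounds for one-sided responses

**Lemma 7.** *If $\psi$ is one-sided, then for all $i$ and all $t\ge0$,*

$$F_i<\psi_0\qquad\text{and}\qquad F_i\le\psi(t)+\varepsilon t\,i(n-i)/2.$$

*Proof.* Let $H_i=F_i-\varepsilon t\,i(n-i)/2$, so $H_0=H_n=0$. If $\max H>0$, let $i$ be the first maximizer. Then

$$0<2H_i-H_{i-1}-H_{i+1}=\varepsilon(d_i-t).$$

Hence $H_i\le F_i\le\psi(d_i)\le\psi(t)$, and the last inequality is strict when $t=0$. If $\max H\le0$, both claims are immediate. ∎

**Lemma 8.** *Let $\psi$ be one-sided and let $C$ be a loop with at most $m$ premises. Then $J_e\le m\psi_0$ on these premises. Moreover, any two ranks in $C$ differ by less than a constant $R$ that depends only on $\psi$ and $m$.*

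*Proof.* Write $C=\{q,\dots,p\}$. The only currents between $C$ and the other items are $F_{q-1}$, entering, and $F_p$, leaving. Both lie in $[0,\psi_0)$.

For a level $t$, let $S=\{j\in C:r_j>t\}$. Let $\mathrm{In}$ be the total current on premises from $C\setminus S$ to $S$, and let $\mathrm{Out}$ be the total in the other direction. If $t\ge0$, summing (4) over $S$ gives $0\le\mathrm{Out}-\mathrm{In}+F_p$. If $t<0$, summing over $C\setminus S$ gives $0\ge\mathrm{In}-\mathrm{Out}-F_{q-1}$. In both cases

$$\mathrm{In}\le\mathrm{Out}+\psi_0.\tag{10}$$

A premise with $d_e\ge0$ has $J_e\le\psi_0$. For a premise $e=(j,k)$ with $d_e<0$, take $t=r_j$. Then $J_e\le\mathrm{In}$ and $\mathrm{Out}\le(m-1)\psi_0$, which proves the first claim.

Choose $\Gamma>0$ with $\psi(-\Gamma)>\psi_0+m\psi(\Gamma)$. This is possible because $\psi(-1)>\psi_0$ and $\psi(+\infty)=0$. Suppose the sorted ranks in $C$ have a gap of at least $\Gamma$, and put $t$ in that gap. Strong connectivity gives $\mathrm{In}\ge\psi(-\Gamma)$, while $\mathrm{Out}\le m\psi(\Gamma)$. This contradicts (10). Since $|C|\le m$, we may take $R=m\Gamma$. ∎

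### B.2 Proof of Theorem 2

**(a)** On a bridge, $\psi(d_i)=F_i<\psi_0$, so $d_i>0$.

**(b)** Take the solution for $\psi(d)=(1-d)_+$ and $\varepsilon=\mu$. It suffices to show that all currents are positive. Then $J_e=1-d_e$ for all $e$, and $r$ solves the ridge equations.

Suppose link $i$ minimizes $F$ over all links and $F_i\le0$. By (9), $d_i\le0$, so $J_i\ge1$. Thus $i$ is not a bridge, and exactly one exception $e$ spans it. Every link $l$ spanned by $e$ has $J_l=F_l+J_e\ge J_i\ge1$, so $d_l\le0$. Hence $d_e\ge0$, $J_e\le1$ and $F_i\ge0$. This shows that $F\ge0$ everywhere and that $F>0$ on bridges.

If an exception had $J_e=0$, its links would have $J_l=F_l<1$ by Lemma 7. They would then have $d_l>0$, giving $d_e<0$ and $J_e>1$, a contradiction. So all exception currents are positive. By (8), so are all link currents.

**(c)** Let $n=6N$ and $h_a=(a+1)N$ for $a=0,\dots,4$. Take the exceptions $(h_1,h_0)$, $(h_2,h_1)$, $(h_3,h_2)$ and $(h_4,h_0)$. Fix $\mu$, put $\gamma=2\sinh\lambda$, and let $N\to\infty$. For fixed $i$,

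$$r^{\rm TI}_{h_a+i}\to0,\qquad G_{h_a+i,\,h_{a'}}\to1_{a=a'}\,e^{-\lambda|i|}/\gamma.$$

Let $B_0$ be the restriction of $B$ to the rows $h_0,\dots,h_4$. By (3), $r_{h_4+i}\to e^{-\lambda|i|}\rho_4$, where $\rho=B_0(\gamma I+B_0^\top B_0)^{-1}\mathbf 1$.

The four exceptions form a tree, so $B_0$ has full column rank. As $\mu\to0$, $\rho$ therefore tends to the zero-sum solution of $B_0^\top\rho=\mathbf 1$, which is $(0,1,2,3,1)-\frac75\mathbf 1$. Fix $\mu$ so small that $\rho_4<0$. Then $r_{h_4+1}<r_{h_4+3}$ for large $N$, and both items lie in the last section. ∎

## Appendix C: Proof of Theorem 3

Let $\sigma(z)$ be minus the right derivative of $\ell$ at $z$. It is nonincreasing. If $-J\in\partial\ell(z)$, convexity gives

$$J\ge\sigma(z),\qquad Jz\le\ell(0)-\ell(z)\le\ell(0).\tag{11}$$

### C.1 Losses without a minimizer

Here $\sigma>0$ everywhere, so all currents are positive. Put $Q=n^2\ell(0)$ and choose

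$$\tau>\frac{Q}{\sigma(0)^2},\qquad 0<\varepsilon<\frac{\sigma(\sqrt{n\tau Q})^2}{nQ}.$$

This region has nonempty interior. Multiplying (4) by $r_j$ and summing gives $\varepsilon\|r\|^2=\sum_eJ_ed_e$. With $z_e=d_e+\tau J_e$ and (11), we obtain

$$\varepsilon\|r\|^2+\tau\|J\|^2=\sum_eJ_ez_e\le Q.$$

**Memorization.** We have $\sigma(z_e)\le J_e\le\sqrt{Q/\tau}<\sigma(0)$. So every training margin $z_e$ is positive.

**Generalization.** Let $(j,k)$ be implied. Let $S$ be the set of items from which $j$ can be reached, including $j$. No premise enters $S$, and $k\notin S$. A simple directed path $\pi$ from $j$ to $k$ therefore contains a premise $e^*$ that leaves $S$. Summing (4) over $S$ gives

$$\sigma(z_{e^*})\le J_{e^*}\le\varepsilon\sum_{i\in S}r_i\le\sqrt{n\varepsilon Q}<\sigma(\sqrt{n\tau Q}).$$

Thus $z_{e^*}>\sqrt{n\tau Q}$, and

$$r_j-r_k=\sum_{e\in\pi}z_e-\tau\sum_{e\in\pi}J_e>\sqrt{n\tau Q}-\tau\sqrt n\,\|J\|\ge0.$$

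This proves (a).

### C.2 A comparison principle

The **mirror image** of a premise $(j,k)$ is $(n+1-k,n+1-j)$. By uniqueness in (2), mirroring a task replaces $r_j$ by $-r_{n+1-j}$.

In both constructions below, $n=2h-1$. We specify exceptions among the items $3,\dots,h$ and add their mirror images. Then $r_h=0$, and the cross-section pair $(2,n-1)$ has margin $2r_2$.

For a vector $y\in\mathbb R^h$ and $j<h$, define the **defect**

$$D_j(y)=\varepsilon y_j-\sum_{k:(j,k)\in E}\psi(y_j-y_k)+\sum_{k:(k,j)\in E}\psi(y_k-y_j).$$

**Lemma 9.** *If $y_h=0$ and $D_j(y)\ge0$ for all $j<h$, then $r_j\le y_j$ for all $j\le h$. The inequality is strict wherever $D_j(y)>0$.*

*Proof.* Suppose $j<h$ maximizes $r-y$ over $\{1,\dots,h\}$. Since $\psi$ is nonincreasing,

$$0=D_j(r)\ge D_j(y)+\varepsilon(r_j-y_j).$$

This excludes a positive maximum. It also excludes $r_j=y_j$ when $D_j(y)>0$. ∎

### C.3 Losses with a minimizer

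For $\alpha=1$ the margin is zero, so let $\alpha<1$. Let $z_0>0$ be the smallest minimizer of $\ell$. Then $\psi>0$ on $(-\infty,z_0)$ and $\psi(z_0)=0$. Put $A=\psi(-z_0)$ and $a=\psi(z_0/2)$.

**A bound that is uniform in $\tau$.** By (7), $\ell$ has the negative subgradient $-A$ at $-z_0+\tau A$. Hence $\tau A\le2z_0$ and $A\le\sigma(-2z_0)$. Also by (7), either $\tau a\ge z_0/4$ or $a\ge\sigma(3z_0/4)>0$. Therefore

$$A/a\le\Lambda:=\max\big\{8,\ \sigma(-2z_0)/\sigma(3z_0/4)\big\}.$$

Fix an integer $N>3\Lambda$. It depends only on $\ell$.

**The task.** Let $h=N^2+2N+7$, $U=\{4,\dots,N+4\}$ and $T=\{N+6,\dots,h-2\}$, so that $|T|=N|U|$. The exceptions are as follows.

- Each item of $U\setminus\{4\}$ beats item $3$.
- Each item of $T$ beats one item of $U$, in such a way that each item of $U$ loses to $N$ items of $T$.
- Item $h$ beats each item of $T$.

**The comparison vector.** Let $\delta\in(0,z_0)$ solve $\varepsilon\delta=\psi(\delta)$. Set $y_1=\delta$, $y_3=-\delta$, $y_j=-\delta/2$ on $U$, and $y_j=0$ otherwise. On every premise the difference of $y$ lies in $[-\delta,\delta]$, so every current lies in $[0,A]$. Also $\varepsilon\delta\le A$. We check the defects.

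- Items $1$, $2$ and $h-1$ have defect $0$.
- Item $3$ and each item of $U$ have at most two outgoing premises and $N$ incoming exceptions of current $\psi(\delta/2)\ge a$. Their defects are at least $Na-3A>0$.
- Item $N+5$ has defect $\psi(-\delta/2)-\psi_0\ge0$.
- Each item of $T$ has defect $\psi_0-\psi(\delta/2)\ge0$.

Lemma 9 gives $r_2\le0$, which proves (b).

### C.4 The 21-item task

Let $h=11$. Take the exceptions $(j,3)$ for $5\le j\le9$ and $(11,j)$ for $4\le j\le9$, together with their mirror images.

For ridge regression, use the response $1-d$ and $\varepsilon=\mu$, as in Appendix A.3. Both models then have $\psi(d)=1-d$ for $d\le1$. Put

$$\delta=\frac1{1+\varepsilon},\qquad\eta=\frac\delta{3+\varepsilon},\qquad y=(\delta,\,0,\,-\delta,\,\underbrace{-\eta,\dots,-\eta}_{6},\,0,\,0).$$

Using $\delta-\eta=(2+\varepsilon)\eta$, the defects at items $1,\dots,10$ are

$$0,\quad0,\quad4-6(\delta-\eta),\quad1+\eta,\quad\eta,\quad\eta,\quad\eta,\quad\eta,\quad0,\quad\eta.$$

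The third is positive, since $\delta-\eta=\frac{2+\varepsilon}{(1+\varepsilon)(3+\varepsilon)}<\frac23$. Lemma 9 gives $r_1\le\delta$, $r_2\le0$ and $r_3<-\delta$. If $r_2=0$, then (4) at item $2$ would give $\psi(r_1)=\psi(-r_3)$. But $\psi(r_1)\ge\psi(\delta)>\psi(-r_3)$. So $r_2<0$, which proves (c). ∎

## Appendix D: Long Lists

All responses in this appendix are one-sided. For a loop $\{q,\dots,p\}$, we call $r_{q-1}-r_{p+1}$ its **crossing margin**. In the long-list setting, Theorem 2(a) shows that all cross-section margins are positive exactly when all crossing margins are.

### D.1 The critical current

**Lemma 10.** *For $J\in(0,\psi_0]$, (6) has a unique solution. If $d$ and $d'$ solve (6) with right-hand sides $0\le J<J'$, then $\sum_id_i\ge\sum_id_i'$. The function $M_C$ is strictly decreasing, and $J_C<\psi_0$.*

*Proof.* Equation (6) is the stationarity condition of

$$\sum_{\text{links}}\big[\Phi(d_i)+Jd_i\big]+\sum_{\text{exceptions}}\Phi(d_e).$$

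This function is coercive, because $\Phi\ge0$ and $0<J<\psi(-1)$. So a solution exists.

For any two solutions, summing over all premises of $C$ gives

$$(J-J')\sum_i(d_i-d_i')=\sum_e\big(\psi(d_e)-\psi(d_e')\big)(d_e-d_e').$$

Every term on the right is nonpositive. This proves the inequality, and $M_C$ is strictly decreasing because $g$ is. If $J=J'>0$, every term vanishes. Then $\psi(d_i)=\psi(d_i')\ge J>0$, so $d=d'$.

Finally, suppose $M_C(J)\ge0$ along a sequence $J\to\psi_0$. By (6), $d_i\le g(J)\to0$, while $\sum_id_i\ge-2g(J)$. Thus all $d_i\to0$. Since every link of $C$ is spanned, the left side of (6) has a nonpositive limit, a contradiction. So $J_C<\psi_0$. ∎

### D.2 The current profile

**Lemma 11.** *For $\theta>0$, (5) has a unique solution in $C[0,1]\cap C^2(0,1)$. If $0\le\theta<\theta'$, then $u_\theta\le u_{\theta'}$, strictly at each interior point where $u_\theta<\psi_0$. In the long-list setting, if $\varepsilon n^2\to\theta\in[0,\infty)$, then $F_{\lfloor\xi n\rfloor}\to u_\theta(\xi)$ locally uniformly on $(0,1)$.*

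*Proof.* **Comparison.** Let $u$ and $v$ solve (5) with parameters $0<\theta\le\theta'$. At an interior maximum of $u-v$,

$$0\le-(u-v)''=\theta g(u)-\theta'g(v).$$

This is impossible if $u>v$ there. It is also impossible if $u=v<\psi_0$ there and $\theta<\theta'$. Uniqueness and monotonicity follow, the case $\theta=0$ being trivial.

**Compactness.** Solving (9) gives

$$F_i=\varepsilon\sum_l\frac{\min(i,l)\,(n-\max(i,l))}{n}\,d_l.\tag{12}$$

Let $\hat F_i$ be the part of this sum that comes from bridges. Since $d_l>0$ on bridges, $\hat F$ is nonnegative and concave. There are boundedly many other links, and their $d_l$ are bounded by Lemma 8. Hence $F-\hat F=O(\varepsilon n)\to0$ uniformly.

By Lemma 7, $\hat F$ is uniformly bounded. Every subsequence therefore has a further subsequence along which $F_{\lfloor\xi n\rfloor}$ converges locally uniformly to a concave function $u\ge0$. Lemma 7 also gives

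$$u(\xi)\le\psi(t)+\theta t\,\xi(1-\xi)/2\qquad\text{for all }t\ge0.$$

So $u\le\psi_0$, $u$ tends to zero at both endpoints, and $u\equiv0$ if $\theta=0$.

**The limit equation.** Let $\theta>0$. If $u\equiv0$, the bridges in the middle third of the list eventually have $d_l\ge g(\psi_0/2)$. Then (12) gives $u(\frac12)\ge\theta g(\psi_0/2)/27>0$, a contradiction. By concavity, $u>0$ on $(0,1)$.

On compact subintervals, the bridges thus satisfy $d_l=g(F_l)=g(u(l/n))+o(1)$ uniformly. The negative second difference of $\hat F$ is $\varepsilon d_l$ on bridges and zero on the boundedly many other links. Summation by parts against a smooth test function gives $-u''=\theta g(u)$ weakly. The equation holds classically because $g(u)$ is continuous.

Taking $\varepsilon=\theta/n^2$ proves existence. Uniqueness gives convergence of the whole sequence. ∎

### D.3 Failure above the critical scale

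**Lemma 12.** *In the long-list setting, let the responses $\psi^{(n)}$ converge pointwise to a one-sided response $\psi$, and let $\varepsilon n^2\to\infty$. Then all crossing margins are negative for large $n$.*

*Proof.* By monotonicity, the convergence of the responses is locally uniform. Suppose that $r_{q-1}\ge r_{p+1}$ for one of the loops along a subsequence. Then $r_{q-1}\ge0$ or $r_{p+1}\le0$. After passing to a further subsequence and mirroring if necessary, assume $r_{q-1}\ge0$.

The preceding section is $\{q-a,\dots,q-1\}$, with $a$ of order $n$. Its ranks are nonnegative and strictly decreasing. Thus $0\le F_{q-a-1}\le\dots\le F_{q-1}$ and $F_{q-1}>0$. Since $F_l=\psi^{(n)}(d_l)$ on bridges, we get $d_l\ge d_{q-1}>0$ for $q-a\le l\le q-1$. Hence $r_{q-1-i}\ge i\,d_{q-1}$ for $0\le i<a$, and

$$\psi^{(n)}(0)>F_{q-1}\ge\varepsilon d_{q-1}\,a(a-1)/2.$$

So $d_{q-1}\to0$ and $\varepsilon d_{q-1}\to0$. It follows that $F_{q-1}\to\psi_0$. Since $r_q\ge-d_{q-1}$,

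$$F_q=F_{q-1}+\varepsilon r_q\ge\psi_0-o(1).\tag{13}$$

We now show that $d_i\to0$ on all links of the loop. Passing to a subsequence, there are two cases.

**Case 1: $\varepsilon\to\infty$.** At an item of largest rank, each outgoing current is at most $\psi^{(n)}(0)$ and each incoming current is nonnegative. Degrees are bounded, so (4) gives $\max r\le O(1/\varepsilon)$. Likewise $\min r\ge-O(1/\varepsilon)$.

**Case 2: $\varepsilon$ is bounded.** Suppose $F_i\ge\psi_0-o(1)$ and $r_i\ge-o(1)$, as holds for $i=q-1$. Then $\psi^{(n)}(d_i)\ge F_i$ gives $d_i\le o(1)$. Hence $r_{i+1}\ge-o(1)$ and $F_{i+1}=F_i+\varepsilon r_{i+1}\ge\psi_0-o(1)$. By induction, $d_i\le o(1)$ for the boundedly many $i$ with $q-1\le i\le p$. Their sum is the crossing margin, which is nonnegative, so they all tend to zero.

In both cases, every current in the loop tends to $\psi_0$. Link $q$ is spanned, so (8) gives $F_q\le o(1)$. This contradicts (13). ∎

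### D.4 Proof of Theorem 4 and Corollary 5

Fix $s$ and write $C=C_s$ and $\xi=\xi_s$.

**Finiteness.** If $J_C=0$, then $\theta_s=0$. Otherwise, suppose $\theta>0$ and $u_\theta(\xi)\le J_C$. By concavity, $u_\theta\le J_C$ on $[0,\xi]$ or on $[\xi,1]$. On that interval $-u_\theta''\ge\theta g(J_C)>0$. Evaluating at its midpoint gives

$$J_C\ge\theta g(J_C)\min(\xi,1-\xi)^2/8.$$

So $\theta_s<\infty$.

**The two phases.** It suffices to consider subsequences with $\varepsilon n^2\to\theta\in[0,\infty]$ and $\theta\ne\theta_s$. Lemma 12 covers $\theta=\infty$. For finite $\theta$, Lemma 11 shows that the cut currents on $C$ and on its two neighboring bridges tend to $J=u_\theta(\xi)$. By Lemma 8, we may assume that the $d_i$ on $C$ converge. By (8), their limit solves (6).

- If $\theta>\theta_s$, then $J>J_C$. The crossing margin tends to $M_C(J)<0$.
- If $\theta<\theta_s$, strict monotonicity in Lemma 11 gives $J<J_C$. Choose $J'\in(J,J_C)$. Both neighboring bridges eventually have rank drop at least $g(J')$. By Lemma 10, the lower limit of the crossing margin is at least $M_C(J')>0$.

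Taking the minimum over $s$ proves Theorem 4.

**Ridge regression.** By Theorem 2(b), we may take $\psi(d)=(1-d)_+$ and $\varepsilon=\mu$. Then $g(J)=1-J$ and

$$1-u_\theta(\xi)=\frac{\cosh(\sqrt\theta(\xi-\frac12))}{\cosh(\sqrt\theta/2)}.$$

For one exception spanning $L$ links, $d_i=-J/(L+1)$ solves (6). So $M_C(J)=2(1-J)-LJ/(L+1)$, and $1-J_C=L/(3L+2)$. Setting $u_\theta(\xi)=J_C$ gives Corollary 5. ∎

### D.5 Proof of Theorem 6

For cross-entropy, (7) says that $\psi(d)$ is the unique root $J$ of

$$J=\frac1{1+e^{d+\tau J}}.\tag{14}$$

**(a)** Here $\tau=3m^2$. Applying (11) at $z=\tau\psi_0$ gives $\tau\psi_0^2\le\log2$, so $m\psi_0<\frac12$. By Lemmas 7 and 8, every current is below $\frac12$. By (14), every training margin is positive.

Take $R$ from Lemma 8. Since $\varepsilon\le4\alpha/\tau$ for $\alpha\le\frac12$, we can choose $a_m\le\frac12$ so that $\alpha\le a_m/n^2$ implies

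$$3R\,\varepsilon n^2/8\le\psi(2R)-\psi(3R).$$

Lemma 7 with $t=3R$ then gives $F_i\le\psi(2R)$. So $d_i\ge2R$ on every bridge.

An implied pair $(j,k)$ has $j<k$ and is separated by $\nu\ge1$ bridges. Each of the $\nu+1$ remaining stretches between $j$ and $k$ is a single item or lies in one loop, so it contributes more than $-R$. Hence $r_j-r_k>2R\nu-R(\nu+1)\ge0$.

**(b)** If $\alpha=1$, all test margins vanish, so assume $\alpha<1$. Note that $\varepsilon\tau\ge2\alpha$. It suffices to consider subsequences along which $\tau$ converges in $[0,\infty]$.

If the limit is finite, then $\varepsilon n^2\to\infty$. By (14), the responses converge to the response at the limiting $\tau$, so Lemma 12 applies.

If $\tau\to\infty$, put $z=\tau\psi_0$. Then $z(1+e^z)=\tau$, so $z\to\infty$. The rescaled ranks $r/z$ solve (4) with parameter $\varepsilon\tau$ and response $\tilde\psi(d)=\psi(zd)/\psi_0$. By (14), $\tilde\psi(d)$ is the positive root $y$ of

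$$y=\frac{1+e^z}{1+e^{z(d+y)}}.$$

The right side decreases in $y$. It tends to $\infty$ for fixed $y<1-d$ and to $0$ for fixed $y>1-d$. Hence $\tilde\psi(d)\to(1-d)_+$. Since $\varepsilon\tau n^2\to\infty$, Lemma 12 applies again. ∎
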